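# Overheated SEEDS: A Sharp Noise Threshold for Sampling from Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The ablation study of the SEEDS solvers contains variants that reuse one Gaussian vector where several independent ones are required. We ask what these variants sample. With the exact score and vanishing steps, the $k$-stage variant converges to the reverse SDE with its noise variance multiplied by $\kappa=k$. We prove that $\kappa=2$ is a sharp threshold. For $\kappa\le2$, every bounded, compactly supported data density $f$ gives an output with finite relative entropy with respect to the data. For every $\kappa>2$, there is a continuous density whose output lies in $\{f=0\}$ with probability as close to one as desired. For $\kappa<2$, $\kappa\ne1$, the output falls in $\{f\le\varepsilon\}$ with probability $O(\varepsilon^{2-\kappa})$. This exponent is optimal, and it is smaller than the exponent $1/\kappa$ suggested by reading $\kappa$ as a temperature. We also find the threshold and the exponent when the score is rescaled. The critical samplers turn out to be annealed Langevin dynamics.

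## 1 Introduction

Stochastic samplers for diffusion models balance a score term, which pulls towards the data, against injected noise. The SEEDS solvers of Gonzalez et al. [1] maintain this balance by splitting the noise of a step into independent pieces. To test that design, [1] also runs "naive" variants, two of which use the same Gaussian vector for all pieces. Their FID is still above 200 at the largest budgets tried. The balance is also broken on purpose in practice, by shrinking the noise or enlarging the score to lower the "temperature" [4, 5].

Our goal is to find out how often such a sampler produces points that are unlikely, or impossible, under the data. The analysis has three ingredients: (1) a quantity that is monotone along the sampler; (2) a periodic pattern on which the resulting bound is nearly attained; (3) a way to repeat this pattern at finer and finer scales.

Our contributions are as follows: (a) we identify the limits of the naive variants; (b) we determine exactly which miscalibrations keep the output absolutely continuous with respect to every bounded, compactly supported data density, and find naive SEEDS-2 on the threshold and naive SEEDS-3 beyond it; (c) we find the optimal exponent for the probability of low-density outputs; (d) we deduce that cooling by shrinking the noise saturates, while cooling by enlarging the score does not. The upper bounds need no smoothness, log-concavity or functional inequality.

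## 2 Background on Miscalibrated Diffusion SDEs

**General formulation.** We divide the state by the signal scaling of [1] and use the noise variance $t=\sigma^2$ as time. Let $B$ be the open unit ball of $\mathbb R^d$, and let the data law $\mu$ be supported in $\bar B$. Write $p_t$ for the density of $\mu*\mathcal N(0,tI)$ and $v_t=\nabla\log p_t$. Fix $T>0$, $a>1/2$ and $\kappa>0$. With $\tau=T-t$, consider

$$dX=a\,v_t(X)\,d\tau+\sqrt\kappa\,dW_\tau,\qquad X_T\sim\mathcal N(0,TI).\tag{1}$$

We index $X$ by $t$, which decreases from $T$ to $0$. Its density is $q_t$ and its generator is $\mathcal A=\frac\kappa2\Delta+a\,v_t\cdot\nabla$.

The equation preserves the marginals $p_t$ when $2a=1+\kappa$ [2]. It is continuous-time annealed Langevin dynamics [3] when $\kappa=2a$. Set

$$\beta=\frac{2a-1}{\kappa},\qquad \theta_*=\min\{\beta,\;2a-\kappa\}.$$

For Gaussian data and $T\to\infty$, the sampler divides the variance by $\beta$. We therefore call $\beta$ the nominal inverse temperature.

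**The naive variants.** A SEEDS-2 step from $\sigma$ to $\sigma'=\sigma e^{-h}$ injects the noise

$$\sigma'\big(\sqrt{e^{2h}-e^h}\,z^1+\sqrt{e^h-1}\,z^2\big),$$

where $z^1,z^2$ are independent standard Gaussian vectors. The variants Naive-1 and Naive-2 of [1, Sec. 5] use one vector in both places. We define the three-stage variant in the same way, using one vector in all three terms of the final noise, with the nodes $1/3,2/3$ of [1]. We call these schemes *naive SEEDS-$k$*.

**Proposition 2.1.** *Let $k\in\{2,3\}$ and $t_0\in(0,T)$. With the exact score and uniform steps $h\to0$, the law of naive SEEDS-$k$ at level $t_0$ converges to that of $X_{t_0}$ with $(a,\kappa)=(1,k)$.*

**Proposition 2.2.** *The limit $X_0=\lim_{t\to0}X_t$ exists and lies in $\operatorname{supp}\mu$ almost surely. We have $\mathbb E|X_t-X_0|\le Ct^c$, with $C,c>0$ independent of $\mu$. The law $\nu$ of $X_0$ depends weakly continuously on $\mu$.*

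We call $\nu$ the *output*. If $\mu$ has a density proportional to $f$, we also write $\nu_f$.

## 3 Controlling the Output of Miscalibrated Samplers

**A monotone quantity.** The density $p_t$ diffuses at rate $1$, while the sampler diffuses at rate $\kappa$. Suitable products of powers are monotone in spite of this mismatch.

**Proposition 3.1.** *Let $0\le\theta\le2a-\kappa$ and $\theta<\beta$. There is $P>\max\{1,\theta\}$ such that*

$$\big((1+\kappa)P-2a\big)^2\le4\kappa(P-1)(P-\theta).\tag{2}$$

*Take any such $P$, let $\varphi\in C_c^\infty$ and $t_0>0$, and put $u_t(x)=\mathbb E[\varphi(X_{t_0})\mid X_t=x]$. The following integrals are nonincreasing in $t\in[t_0,T]$:*

$$\int p_t^P\,u_t^{P/\theta}\,dx\quad(\theta>0,\ \varphi\ge0),\qquad\qquad\int p_t^P\,e^{u_t}\,dx\quad(\theta=0).$$

**Extremal patterns.** A *pattern* is a smooth, positive, $\mathbb Z^d$-periodic function $G$ of mean one. Run (1) on the torus with data $G$, starting from the uniform law at time $S$. As $S\to\infty$, the output density converges to a limit $Q_G$ (Appendix B.3). Let $\xi_G=\log G(Y)$, where $Y\sim Q_G$. An exact sampler has $Q_G=G$ and hence $\mathbb E\xi_G\ge0$.

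**Proposition 3.2.**

1. *If $\kappa>2a$, there is a pattern, in some dimension, with $\mathbb E\xi_G<0$.*
2. *If $\kappa\le2a$ and $\theta>\theta_*$, there is a pattern, in some dimension, with $\mathbb Ee^{-\theta\xi_G}>1$.*

**Stacking scales.** When a pattern is repeated at widely separated scales, the log-density at the output behaves like a random walk with steps $\xi_G$. The next statement performs one step. Let $\mathcal F$ be the set of continuous functions that vanish outside $B$ and are smooth and positive in $B$.

**Proposition 3.3.** *Let $G$ be a pattern, $f_0,f\in\mathcal F$, $\Omega\subset B$ open, and $\delta>0$. Let $U\ge0$ be bounded and lower semicontinuous on $\mathbb R$. There are $f'\in\mathcal F$ and an open set $\Omega'\subset\Omega$ such that $f'=f$ off $\Omega$, $f'\le\|G\|_\infty f$, and*

$$\int_{\Omega'}U\Big(\log\frac{f'}{f_0}\Big)d\nu_{f'}\ \ge\ \int_\Omega\mathbb E\,U\Big(\log\frac f{f_0}+\xi_G\Big)d\nu_f-\delta .$$

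*Moreover, $\nu_{f'}$ can be taken in any given weak neighbourhood of $\nu_f$.*

## 4 Sharp Threshold and Exponents

The first theorem covers all samplers up to and including annealed Langevin dynamics. All proofs are in Appendices B and C.

**Theorem 4.1.** *Let $\kappa\le2a$, and let $\mu$ have a bounded density $f$.*

1. *The output is absolutely continuous with respect to $\mu$. For any $P>1$ satisfying (2) with $\theta=0$,*
$$\mathrm{KL}(\nu\,\|\,\mu)\le\frac P{2T}+(P-1)\log\big(\|f\|_\infty(2\pi eT)^{d/2}\big).$$
2. *Let $\theta>0$ and $P$ be as in Proposition 3.1. There is $C$, independent of $f$, such that*
$$\nu(E)\le C\,\|f\mathbf 1_E\|_{L^P}^{\theta}\qquad\text{for every Borel set }E.$$
*In particular, $\nu(f\le\varepsilon)=O(\varepsilon^\theta)$.*

The second theorem shows that neither the range of parameters nor the exponent can be improved.

**Theorem 4.2.**

1. *Let $\kappa>2a$. There is a dimension $d$ such that, for every $\eta>0$, some continuous density $f$ supported in $\bar B$ satisfies $\nu(f=0)\ge1-\eta$.*
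2. *Let $\kappa\le2a$ and $\theta>\theta_*$. In some dimension, there is a continuous density $f$ supported in $\bar B$ with $\limsup_{\varepsilon\to0}\varepsilon^{-\theta}\nu(f\le\varepsilon)=\infty$.*

For $a=1$, condition (2) holds with $P=2$ and $\theta=2-\kappa$. Also $2-\kappa<1/\kappa$ unless $\kappa=1$. This gives the following.

**Corollary 4.3.** *Let $a=1$. Then $\nu\ll\mu$ for every bounded density on $\bar B$, in every dimension, if and only if $\kappa\le2$. For $\kappa\in(0,2)\setminus\{1\}$,*

$$\nu(E)\le C\,\|f\mathbf 1_E\|_{L^2}^{\,2-\kappa},$$

*and no larger exponent is valid in all dimensions.*

**Comparison with existing results.** The usual Girsanov analysis of diffusion samplers [6] and annealed Langevin dynamics [7] bounds the opposite divergence, $\mathrm{KL}(\mu\|\nu)$. Comparing (1) with the exact sampler having the same $\kappa$ gives

$$\mathrm{KL}(\mu\|\nu)\le\mathrm{KL}(p_T\|q_T)+\frac{(1+\kappa-2a)^2}{4\kappa}\Big(\int f\log f-\int p_T\log p_T\Big).$$

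This is finite for all $(a,\kappa)$, so it does not detect the threshold. Lee, Lu and Tan [8] control a divergence in our direction, but assume a log-Sobolev inequality and a small score error.

It is known that rescaling the noise or the score does not in general sample a power of the data density [9, 10]. For finite data sets, Liao [11] proves convergence to the data under singular score errors and shows that the weights can change. To our knowledge, neither the threshold $\kappa=2a$ nor the exponent $\theta_*$ has appeared before.

Two of our techniques are classical. Proposition 3.1 is a heat-flow monotonicity argument in the style of [12, 13]. The stacking of scales follows the idea behind Riesz products and the singular elliptic measures of [14, 15].

## 5 Examples

**The ablation revisited.** Let $h\to0$ and then $t_0\to0$. The output of naive SEEDS-2 is absolutely continuous with respect to every bounded data density on $\bar B$, but no power bound on $\nu(f\le\varepsilon)$ holds in general. The output of naive SEEDS-3 can lie almost entirely in $\{f=0\}$. The variants Naive-3 and Naive-4 of [1] have the correct final variance, and the proof of Proposition 2.1 shows that they converge to the correct SDE.

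**Low-temperature sampling.** We can write

$$\theta_*=\min\{\beta,\ 1+\kappa(\beta-1)\}.$$

For a target $\beta>1$, the worst-case exponent therefore equals the nominal one exactly when $\kappa\ge1$. Enlarging the score with $\kappa=1$ achieves this. Shrinking the noise with $a=1$ never gives a worst-case exponent above $2$.

The loss is already visible for a rare point lying between two modes. True tempering would give it mass of order $\varepsilon^{1/\kappa}$ in the following example.

**Proposition 5.1.** *Let $d=a=1$, $\kappa<1$ and $\mu=\frac{1-\varepsilon}2(\delta_{-1}+\delta_1)+\varepsilon\delta_0$. Then $\nu(\{0\})\ge c\,\varepsilon^{2-\kappa}$ for all small $\varepsilon$, where $c=c(\kappa,T)>0$.*

## 6 Conclusions

A diffusion sampler avoids the null sets of every bounded, compactly supported data density exactly when its noise does not exceed that of Langevin dynamics. In that range, $\theta_*$ is the optimal exponent for low-density outputs.

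**Limitations.** We work with exact scores in continuous time. Sharpness is over all dimensions, and the threshold in a fixed dimension remains open. The densities of Theorem 4.2 are constructed for the purpose, and we do not claim that they account for the FID values in [1].

## A Discussion

**Why is Langevin dynamics the critical case?** Since $\partial_\tau p=-\frac12\Delta p$, the drift of $\log p_t(X_t)$ is

$$\Big(a-\frac\kappa2\Big)|v|^2+\frac{\kappa-1}2\,\frac{\Delta p}p .$$

Where $p$ is nearly harmonic, the sampler climbs in density if $\kappa<2a$ and descends if $\kappa>2a$. A Gaussian bump in high dimension is nearly harmonic on the shell that carries its mass: there $|v|^2$ has order $d$, while $\Delta p/p$ has order $\sqrt d$. Appendix C.3 turns this heuristic into a proof.

## B Derivation of the Limit Sampler

Let $m_t(x)$ be the posterior mean of the data given the noisy value $x$. Then $v_t(x)=(m_t(x)-x)/t$ and $|m_t|\le1$. For $t\ge t_0>0$, all spatial derivatives of $v_t$ of order at least one are bounded.

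We use Girsanov's theorem in the following form. Suppose two diffusions on a bounded time interval have the same initial law and noise $\sqrt\kappa\,dW$, and their drifts differ by a bounded function $D$. Then their relative entropy is $\frac1{2\kappa}\mathbb E\int|D|^2$. Every moment of their likelihood ratio is bounded in terms of $\kappa$, $\sup|D|$ and the length of the interval.

### B.1 Proof of Proposition 2.1

Put $\Delta\tau=\sigma^2-\sigma'^2=2\sigma^2h+O(h^2)$. The coefficient of the common Gaussian vector $z$ is

$$\sigma'\sum_{j=1}^k\sqrt{e^{2jh/k}-e^{2(j-1)h/k}}=\sqrt{k\,\Delta\tau}+O(h^{3/2}).$$

The exact noise prediction is $F=-\sigma v_{\sigma^2}$. In the final update, its stage values have weights $O(h)$ that sum to $-2\sigma'(e^h-1)$. Each stage differs from the current state $x$ by $O(\sqrt h)(1+\|x\|_{L^2})$ in $L^2$. One step is therefore

$$x'=x+\Delta\tau\,v_{\sigma^2}(x)-\sqrt{k\,\Delta\tau}\,z+r,\qquad\|r\|_{L^2}\le Ch^{3/2}(1+\|x\|_{L^2}).$$

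Let $e_n$ be the $L^2$ distance to the Euler–Maruyama scheme for (1) driven by the vectors $-z$. Then $e_{n+1}\le(1+Ch)e_n+Ch^{3/2}$, so $e_n=O(\sqrt h)$. The Euler–Maruyama scheme converges on $[t_0,T]$. ∎

### B.2 Proof of Proposition 2.2

Let $H_t(x)=-\log\int e^{-|x-z|^2/2t}\mu(dz)\ge0$, and let $t\Sigma$ be the trace of the posterior covariance. Then $t\operatorname{div}v=\Sigma-d$. The posterior mean of $e^{|x-z|^2/2t}$ is $e^{H}$, so Jensen's inequality gives

$$t|v|^2+\Sigma\le2H.$$

With $c_0=\min\{\kappa,1/2\}$, it follows that

$$(\partial_\tau+\mathcal A)H=\frac{\kappa d+(1-\kappa)\Sigma}{2t}-\Big(a-\frac12\Big)|v|^2\le\frac{\kappa d/2+(1-c_0)H}t .$$

Grönwall's lemma yields $\mathbb EH_t(X_t)\le Ct^{c_0-1}$. Hence $\mathbb E|v_t(X_t)|\le Ct^{c_0/2-1}$, which is integrable at zero. This proves convergence and the displacement bound. Since $\operatorname{dist}(x,\operatorname{supp}\mu)^2\le2tH_t(x)$, the limit lies in the support.

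If $\mu_n\to\mu$ weakly, the posterior means converge pointwise and boundedly. By Girsanov's theorem, the laws of $X_t$ converge for each $t>0$. The uniform displacement bound then gives $\nu_n\to\nu$. ∎

### B.3 A Feynman–Kac formula

Put $b=2a/\kappa$. The Fokker–Planck equation is $\partial_\tau q=\frac\kappa2\operatorname{div}\big(p^b\nabla(q/p^b)\big)$. Thus $w=q/p^b$ solves

$$\partial_\tau w=\mathcal Aw+\frac b2\,\frac{\Delta p}p\,w.\tag{3}$$

Let $p_t$ be the heat flow of a pattern, so that $p_t\to1$ exponentially fast with all derivatives. Start from $q_S=1$ and let $S\to\infty$. The Feynman–Kac formula shows that the densities converge uniformly to

$$q_t=p_t^b\,w_t,\qquad w_t(x)=\mathbb E\exp\Big(\frac b2\int_t^\infty\frac{\Delta p_r}{p_r}(Z_r)\,dr\Big).\tag{4}$$

Here $Z_t=x$, and $Z$ has generator $\mathcal A$, run with $r$ increasing. We set $Q_G=q_0$. By Brownian scaling, changing the period of $G$ does not change the law of $\xi_G$.

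## C Proofs of the Sharp Bounds

### C.1 Proof of Proposition 3.1

Put $x=P-1$ and $\zeta=1+\kappa-2a$. Condition (2) is equivalent to

$$(1-\kappa)^2x+\zeta^2/x+2(1+\kappa)\zeta\le4\kappa(1-\theta).$$

The infimum of the left side over $x>0$ is $4\max\{\zeta,\kappa\zeta\}=4\kappa(1-\theta_*)$. It is attained if $\zeta\ne0$ and $\kappa\ne1$. In the remaining cases $\theta_*=\beta>\theta$, so there is slack. Hence (2) has a solution $P>1$, and necessarily $P\ge\theta$. If $P=\theta$, both sides of (2) vanish and a slightly larger $P$ works.

The function $u$ has bounded spatial derivatives and solves $\partial_tu=\mathcal Au$. If $\theta>0$, add a positive constant to $\varphi$, to be sent to zero at the end. Let $\Psi=u^{P/\theta}$ if $\theta>0$, and $\Psi=e^u$ if $\theta=0$. Put $y=\nabla\log\Psi$. In both cases,

$$\partial_t\Psi=\mathcal A\Psi-\frac\kappa2\Big(1-\frac\theta P\Big)\Psi|y|^2 .$$

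Use $\partial_tp=\frac12\Delta p$ and integrate by parts, which the Gaussian decay of $p_t$ permits:

$$\frac d{dt}\int p^P\Psi=-\frac12\int p^P\Psi\Big[P(P-1)|v|^2+\big((1+\kappa)P-2a\big)\,v\cdot y+\kappa\Big(1-\frac\theta P\Big)|y|^2\Big].$$

Condition (2) says exactly that the quadratic form in brackets is nonnegative. ∎

### C.2 Proof of Theorem 4.1

**Part 1.** Let $\varphi\in C_c^\infty$. The Gibbs variational inequality and Proposition 3.1 give

$$\mathbb E\varphi(X_{t_0})=\int q_Tu_T\le\int q_T\log\frac{q_T}{p_T^P}+\log\int p_{t_0}^Pe^\varphi .$$

Put $H_0=\frac d2\log(2\pi eT)$. We have $\int q_T\log q_T=-H_0$, and Jensen's inequality gives $-\int q_T\log p_T\le H_0+1/(2T)$. Since $p_{t_0}\to f$ in $L^P$,

$$\int\varphi\,d\nu-\log\int e^\varphi d\mu\le\frac P{2T}+(P-1)\big(H_0+\log\|f\|_\infty\big).$$

By the Donsker–Varadhan formula, the supremum of the left side is $\mathrm{KL}(\nu\|\mu)$.

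**Part 2.** Let $r=P/(P-\theta)$ and $t_1\in(0,T]$. For $\varphi\ge0$, apply Hölder's inequality to $\int q_{t_1}u_{t_1}$, use Proposition 3.1, and let $t_0\to0$:

$$\int\varphi\,d\nu\le\big\|q_{t_1}p_{t_1}^{-\theta}\big\|_{L^r}\Big(\int f^P\varphi^{P/\theta}\Big)^{\theta/P}.$$

Approximation extends this to indicators of compact sets, and inner regularity extends it to Borel sets. It remains to bound the first factor independently of $f$.

For the data $\delta_0$, the sampler is Gaussian with variance

$$V_t=t/\beta+(1-1/\beta)\,T\,(t/T)^{2a}.$$

Since $2a>1$ and $\theta<\beta$, we can fix $t_1$ with $\theta V_{t_1}<t_1$. Let $n$ be the density of $\mathcal N(0,V_{t_1}I)$. On $[t_1,T]$, the drifts for $\mu$ and $\delta_0$ differ by at most $a/t_1$. Hence $q_{t_1}/n$ is bounded in every $L^j(n)$, $j<\infty$, uniformly in $\mu$. By Hölder's inequality,

$$\int q_{t_1}^rp_{t_1}^{-\theta r}\le\big\|(q_{t_1}/n)^r\big\|_{L^j(n)}\ \big\|n^{r-1/j}p_{t_1}^{-\theta r}\big\|_{L^{j/(j-1)}} .$$

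We have $p_{t_1}(x)\ge c\,e^{-(|x|+1)^2/2t_1}$, so the last norm is uniformly bounded when $j$ is large. ∎

### C.3 Proof of Proposition 3.2

**Step 1: a bump on a flat background.** Fix $R\ge1$ and put $V=e^{-R/\sqrt d}$. Use the time $s=V+t$, and set

$$g_s(x)=s^{-d/2}\exp\Big(\frac d2-\frac{|x|^2}{2s}\Big),\qquad p_s=1+g_s .$$

This is the heat flow of $1+g_V$, and the bump has mass $M=(2\pi e)^{d/2}$. Define $w_s$ and $q_s$ by (4). They are bounded classical solutions of (3) and of the Fokker–Planck equation.

In Steps 1–3, constants do not depend on $d$, and $o(1)$ refers to $d\to\infty$ with all other parameters fixed. With $\gamma=|x|^2/(ds)$ and $\omega=g/p$, we have

$$|\nabla g|^2=\frac{\gamma d}s\,g^2,\qquad\Delta g=\frac{(\gamma-1)d}s\,g=\frac{2g}s\log\frac{s^{-d/2}}g .$$

Since $2y\log(1/y)\le1$ for $y>0$,

$$\frac{\Delta p}p\le s^{-1-d/2}\quad(s\ge1),\qquad\frac{\Delta p}p\le\frac{\omega\,d\,|\log s|+1}s\quad(V\le s\le1).\tag{5}$$

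Inserting these bounds in (4) gives

$$w_s\le e^{b/d}\quad(s\ge1),\qquad w_s\le e^{bR^2/4+o(1)}\quad(s\ge V).\tag{6}$$

Under the probability density $g_s/M$, the variable $d\gamma$ has the law $\chi^2_d$. By the central limit theorem, $d^{-1/2}\log g_V$ converges in law to $\mathcal N(R/2,1/2)$. For fixed $0<\delta<H$, this yields

$$\int_{g_V\le H}g_V\le\big(e^{-R^2/4}+o(1)\big)M,\qquad\int_{\delta<g_V\le H}g_V=o(M).\tag{7}$$

**Step 2: the case $\kappa>2a$.** Here $b<1$. The ratio $(1+g)^b\log(1+g)/g$ is bounded by a constant $C_b$, and it is at most $e^{-R^2/4}$ once $g$ exceeds some $H(R)$. By (6) and (7),

$$\int q_V\log p_V\le\big((C_b+1)e^{-(1-b)R^2/4}+o(1)\big)M<M\tag{8}$$

if first $R$ and then $d$ are large.

**Step 3: the case $\kappa\le2a$, $\theta>2a-\kappa$.** We show that, for suitable $R$ and $d$,

$$\int q_V\,(1-p_V^{-\theta})<\theta M.\tag{9}$$

For $\eta>0$ put $\lambda=b-1+\eta>0$, so that $\kappa\lambda=2a-\kappa+\kappa\eta$. Choose $\eta$ and then $R$ such that

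$$(1+\eta)^2\kappa\lambda+(1+\eta)\,\theta e^{-R^2/4}<\theta.\tag{10}$$

For any smooth $\Phi$,

$$(\pm\partial_\tau+\mathcal A)\Phi(p)=\frac{\kappa\mp1}2\,\Phi'\Delta p+\frac\kappa2\Big(\Phi''+\frac{b\Phi'}p\Big)|\nabla p|^2 .\tag{11}$$

*A sharper bound where the bump is small.* Let $\Lambda=1-p^{-\lambda}$. By (11),

$$(\partial_\tau-\mathcal A)\Lambda\ge-\tfrac12(1+\kappa)\lambda\,(\Delta p/p)_+ .$$

Also $\Lambda\ge\min\{\lambda,1\}\,\omega$. So (5) gives $(\Delta p/p)_+\le C(R\sqrt d\,\Lambda+1)$ for $s\in[V,1]$ and large $d$. For nonnegative functions $A,K$ of $\tau$, it follows that

$$\Big(\partial_\tau-\mathcal A-\frac b2\frac{\Delta p}p\Big)(A+K\Lambda)\ge A'+K'\Lambda-C_1(A+K)\big(R\sqrt d\,\Lambda+1\big).$$

Solve $A'=C_1(A+K)$ and $K'=C_1R\sqrt d\,(A+K)$, starting from $A=e^{b/d}$, $K=0$ at $s=1$. The time interval has length at most $R/\sqrt d$, so $K\le C_R$ and $A\le1+o(1)$. The maximum principle and (6) give

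$$w_s\le1+o(1)+C_R\lambda\,g_s\qquad(s\ge V).$$

We can therefore fix $\delta\in(0,1)$ such that $(1+2\delta)^\lambda<1+\eta$ and, for large $d$,

$$q_s\le1+\eta\quad\text{on }\{g_s\le2\delta\}.\tag{12}$$

*The mass entering the bump.* Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $[0,\delta]$ and $\chi=1$ on $[2\delta,\infty)$. Define $\Phi$ by $\Phi(1)=0$ and $\Phi'(p)=\lambda\chi(p-1)p^{-\lambda-1}$. Then $\Phi(p_s)$ has compact support, and it vanishes for $s\ge3$ when $d$ is large. By (11),

$$\frac d{d\tau}\int q\,\Phi(p)=\frac{\kappa\lambda}2\int q\,\chi'(g)\,p^{-\lambda-1}|\nabla g|^2+\frac d{2s}\int q\,\Phi'(p)\,g\,\big[(\kappa-1)(\gamma-1)-\kappa\eta\,\omega\gamma\big].$$

On the support of $\Phi'(p)$ we have $\omega\ge\delta/2$. The bracket is therefore nonpositive when $|\gamma-1|\le c$, for a constant $c>0$. Moreover, $q\Phi'(p)\le C$ by (6). The second term is thus at most $Cd\int_{|\gamma-1|>c}|\gamma-1|\,g_s$. By the exponential tails of $\chi^2_d$, this is $o(M)$, uniformly for $s\in[V,3]$.

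Let $J(g)=\int_0^g\chi\le g$. Then $\frac d{d\tau}\int J(g)=\frac12\int\chi'(g)|\nabla g|^2$. By (12), the first term is at most $(1+\eta)\kappa\lambda\frac d{d\tau}\int J(g)$. Integrating from $s=3$ to $s=V$ gives

$$\int q_V\Phi(p_V)\le\big((1+\eta)\kappa\lambda+o(1)\big)M .$$

Since $\Phi(\infty)\ge(1+2\delta)^{-\lambda}$, we can fix $H>2\delta$ with $\Phi(1+H)\ge1/(1+\eta)$. The region $\{g_V>H\}$ then contributes at most $((1+\eta)^2\kappa\lambda+o(1))M$ to (9).

Elsewhere use $1-p^{-\theta}\le\theta g$. By (6) and (7), the region $\{2\delta<g_V\le H\}$ contributes $o(M)$. By (7) and (12), the region $\{g_V\le2\delta\}$ contributes at most $((1+\eta)\theta e^{-R^2/4}+o(1))M$. Now (10) proves (9).

**Step 4: periodization.** Fix $d$ and $R$ as in Step 2 or Step 3. Let

$$p^L_s=1+\sum_{z\in L\mathbb Z^d}g_s(\cdot-z),\qquad G_L=\frac{p^L_V}{1+ML^{-d}} .$$

As $L\to\infty$, $p^L_s\to p_s$ locally uniformly with all derivatives, and these derivatives stay bounded. Poisson summation gives $\|\Delta p_s^L\|_\infty\le Cs^{-1-d/2}$ uniformly in $L$. By (4), $Q_{G_L}\to q_V$ pointwise and boundedly.

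On the cell $[-L/2,L/2]^d$, the function $p_V^L-1-g_V$ tends to zero in $L^1$. Consequently,

$$\mathbb E\xi_{G_L}=L^{-d}\Big(\int q_V\log p_V-M+o(1)\Big),$$

$$\mathbb Ee^{-\theta\xi_{G_L}}=1+L^{-d}\Big(\theta M-\int q_V(1-p_V^{-\theta})+o(1)\Big).$$

Together with (8) and (9), this proves part 1, and part 2 for $\theta>2a-\kappa$.

**Step 5: the case $\theta>\beta$.** Let $d=1$ and let $G$ be the $1$-periodization of $\mathcal N(0,V)$, where now $V\to0$. Index the sampler by $s=V+t$. Its law at $s=1$ has a positive density that does not depend on $V$. So $|X_1|\le1/8$ modulo one with probability at least $c>0$.

For $|x|\le1/4$ and $s\le1$, the drift differs from $-ax/s$ by a uniformly bounded amount. Consider first the sampler with drift $-ax/s$, started at a point $|x|\le1/8$. It is Gaussian with mean $s^ax$ and variance $(s-s^{2a})/\beta$. It extends continuously to $s=0$, and it stays in $[-1/6,1/6]$ with probability at least $c>0$.

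The regression coefficient $k_s$ of $X_s$ on $X_V$ is at most $2\max\{1,V^{a-1}\}$ for small $V$. The process $X_s-k_sX_V$ is independent of $X_V$. Since $a>1/2$, it differs from $X_s$ by $o(1)$ in probability, uniformly in $s$. It therefore stays in $[-1/5,1/5]$ with probability at least $c/2$.

Fix $K$ and let $z^2=2KV\log(1/V)$. Then $\sup_sk_sz\to0$. The event that the path stays in $[-1/4,1/4]$ and ends in $[z,2z]$ thus has probability at least $V^{\beta K+o(1)}$. Girsanov's theorem and Hölder's inequality, with arbitrarily high moments of the likelihood ratio, give the same lower bound for the periodic sampler.

On $[z,2z]$ we have $G\le CV^{K-1/2}$. Therefore

$$\mathbb Ee^{-\theta\xi_G}\ge V^{(\beta-\theta)K+\theta/2+o(1)},$$

which tends to infinity if $K$ is large. ∎

### C.4 Proof of Proposition 3.3

Choose $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$, and let $\Omega'$ be the interior of $\{\chi=1\}$. We can arrange that $\|U\|_\infty\,\nu_f(\Omega\setminus\Omega')<\delta/2$. Put

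$$f_N=f+r_N,\qquad r_N(x)=f(x)\chi(x)\big(G(Nx)-1\big).$$

Then $f_N\in\mathcal F$ and $(\min G)f\le f_N\le\|G\|_\infty f$. Also $f_N\to f$ weakly, so $\nu_{f_N}\to\nu_f$.

Let $X^N$ and $v^N$ be the sampler and the score for $f_N$. We claim that, for continuous $\varphi$ with compact support in $\Omega'\times\mathbb T^d$,

$$\mathbb E\,\varphi(X_0^N,NX_0^N)\longrightarrow\iint\varphi(x,y)\,Q_G(y)\,dy\,\nu_f(dx).\tag{13}$$

The function $\mathbf 1_{\Omega'}(x)\,U\big(\log(f/f_0)(x)+\log G(y)\big)$ is an increasing limit of such $\varphi$. So (13) proves the proposition with $f'=f_N$ and $N$ large. To prove (13), fix $S$ and put $t_N=S/N^2$.

**Before time $t_N$.** Fix $\rho<\rho'<1$ such that $\chi$ is supported in $\{|x|\le\rho\}$. The Fourier transform of $r_N$ has mass $O(N^{-j})$, for every $j$, at frequencies of modulus below $\pi N$. For $|x|\le\rho'$, the heat flows of $f$ and $f_N$ are bounded below and $v$ is bounded. Hence

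$$|v^N_t-v_t|\le C\big(Ne^{-cN^2t}+N^{-1}\big)\qquad(|x|\le\rho').$$

For $|x|>\rho'$, the posterior probability of $\{|z|\le\rho\}$ is at most $Ce^{-c/t}$. This follows by comparing it with that of a small ball centred at $\frac12(\rho+\rho')x/|x|$. In this region we thus have $|v_t^N-v_t|\le Ce^{-c/t}/t$, and the difference tends to zero pointwise. Dominated convergence gives

$$\limsup_{N\to\infty}\ \mathbb E\int_{t_N}^T|v^N_t-v_t|^2(X_t)\,dt\le Ce^{-cS}.$$

By Girsanov's theorem and Pinsker's inequality, the laws of $X^N_{t_N}$ and $X_{t_N}$ differ by at most $Ce^{-cS/2}+o(1)$ in total variation.

**At time $t_N$.** Between the times $N^{-3/2}$ and $t_N$, the process $X$ moves by $o(1)$. The Brownian part of the increment of $NX$ has variance tending to infinity. Its drift part is $O(N^{-1/2})$ while $X$ stays in a compact subset of $B$. So, against compactly supported test functions on $B\times\mathbb T^d$, the law of $(X_{t_N},NX_{t_N})$ converges to $\nu_f\otimes\mathrm{Unif}$.

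**After time $t_N$.** The process $NX^N_{t/N^2}$, $t\le S$, has drift $aN^{-1}v^N_{t/N^2}(y/N)$. This differs from the drift of the periodic sampler for $G$ by $o(1)$, uniformly for $y/N$ in compact subsets of $\Omega'$. By Proposition 2.2, $X^N_0-X^N_{t_N}\to0$ in probability. Girsanov's theorem, stopped on leaving such a compact set, lets us replace this last segment by the periodic sampler.

Letting $N\to\infty$ and then $S\to\infty$ proves (13). ∎

### C.5 Proof of Theorem 4.2

Let $S_n$ be a random walk started at zero, with independent steps distributed as $\xi_G$.

**Part 1.** Take $G$ from Proposition 3.2(1), and put $c=-\frac12\mathbb E\xi_G>0$. Then $Z=\sup_{n\ge0}(S_n+cn)$ is finite almost surely. Choose $K>0$ with $\mathbb P(Z<K)>1-\eta/3$. The function $U(l)=\mathbb P(l+Z<K)$ is lower semicontinuous, and

$$U(l)=\mathbf 1_{l<K}\,\mathbb E\,U(l+\xi_G+c).$$

Let $\Omega_0=\frac12B$. By Proposition 2.2, a density $f_0\in\mathcal F$ close enough to $\delta_0$ has $\nu_{f_0}(\Omega_0)>1-\eta/3$.

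At step $n\ge1$, apply Proposition 3.3 to $f_{n-1}$, $\Omega_{n-1}$ and $U(\cdot+cn)$, with $\delta=2^{-n}\eta/3$. Call the new function $f_n$, and set

$$\Omega_n=\Omega'\cap\{f_n<e^{K-cn}f_0\}.$$

The integrals $\int_{\Omega_n}U(\log(f_n/f_0)+cn)\,d\nu_{f_n}$ lose at most $2^{-n}\eta/3$ at step $n$. Hence $\nu_{f_n}(\Omega_n)\ge1-\eta$ for all $n$.

We also have $\|f_{n+1}-f_n\|_\infty\le Ce^{-cn}$. So $f_n$ converges uniformly to a continuous function $f$, which equals $f_0$ off $\Omega_0$ and vanishes on $\bigcap_n\bar\Omega_n$. The sets $\Omega_n$ decrease, so weak continuity gives

$$\nu_f(\bar\Omega_n)\ge\limsup_j\nu_{f_j}(\bar\Omega_n)\ge1-\eta .$$

Let $n\to\infty$ and normalize $f$.

**Part 2.** Fix $\theta_*<\theta_0<\theta_1<\theta$, and take $G$ with $\mathbb Ee^{-\theta_0\xi_G}>1$. Tilt the step law by $e^{-\theta_0\xi}$. By convexity of the logarithmic moment generating function, the tilted walk has a negative mean $-m$. With positive probability it stays below $1$ forever, and $S_n/n\to-m$. Undoing the tilt shows that, for arbitrarily large $y$, there is $n$ with

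$$\mathbb P\big(\max_{i\le n}S_i<1,\ S_n<-y\big)\ge e^{-\theta_1y}.\tag{14}$$

The functions $U_j(l)=\mathbb P(l+\max_{i\le j}S_i<1,\ l+S_j<-y)$ are lower semicontinuous. They satisfy $U_j(l)=\mathbf 1_{l<1}\,\mathbb E\,U_{j-1}(l+\xi_G)$.

Fix $f_0\in\mathcal F$, and suppose that $f\in\mathcal F$ equals $f_0$ on a ball $\Omega\subset B$. We have $\nu_f(\Omega)>0$, because $X_t$ has full support and the drift is bounded near each point of $\Omega$. Apply Proposition 3.3 successively with $U_{n-1},\dots,U_0$. After each step, keep only the part of $\Omega'$ on which the new function is below $ef_0$.

By (14), this produces $f'\in\mathcal F$ and an open set $O\subset\Omega$ such that

- $f'=f$ off $\Omega$, and $f'\le e\|G\|_\infty f_0$ on $\Omega$;
- $f'<e^{-y}f_0$ on $O$, and $\nu_{f'}(O)\ge\frac12\nu_f(\Omega)e^{-\theta_1y}$;
- $\nu_{f'}$ is as close to $\nu_f$ as we wish.

Carry this out in a sequence of disjoint balls shrinking to a point of $\partial B$. In the $j$-th ball, take $y_j\ge j$ so large that the output gives $O_j$ mass greater than $je^{-\theta y_j}$. Choose a continuous function $0\le\varphi_j\le\mathbf 1_{O_j}$ whose integral also exceeds $je^{-\theta y_j}$. The last property above lets us preserve these strict inequalities at all later stages.

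Since $f_0$ vanishes on $\partial B$, the modified functions converge uniformly to a continuous $f$. Weak continuity gives

$$\nu_f\big(f\le\|f_0\|_\infty e^{-y_j}\big)\ge\int\varphi_j\,d\nu_f\ge je^{-\theta y_j}\qquad\text{for every }j .$$

Normalizing $f$ changes the thresholds only by a constant factor. ∎

### C.6 Proof of Proposition 5.1

Put $s=1/t$, $s_0=1/T$ and $Y=X/t$. Then $dY=m\,ds+\sqrt\kappa\,dW_s$, where

$$m=(1-\omega)\tanh y,\qquad\omega=\frac\varepsilon{\varepsilon+(1-\varepsilon)e^{-s/2}\cosh y}.$$

Let $\mathcal L=\partial_s+m\partial_y+\frac\kappa2\partial_y^2$, $n=(2-\kappa)/\kappa$ and $\psi=(\cosh y)^{-n}$. Direct differentiation gives

$$\mathcal L\,\omega^{1/\kappa}=\frac{1-\kappa}{2\kappa}(\partial_ym)\,\omega^{1/\kappa}\ge0,\qquad\frac{\mathcal L\psi}\psi=-\frac{2-\kappa}2+n\,\omega\tanh^2y .$$

Here $\partial_ym\ge0$ because it is the posterior variance. On $\{X_0=\pm1\}$ we have $\omega\to0$. The first identity thus shows that, from any state, the probability of ending at $0$ is at least $\omega^{1/\kappa}$. At the time $s_1=2\log(1/\varepsilon)$, this is at least $(1+\cosh R)^{-1/\kappa}$ whenever $|Y_{s_1}|\le R$.

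Change measure by the martingale

$$\frac{\psi(Y_s)}{\psi(Y_{s_0})}\exp\Big(-\int_{s_0}^s\frac{\mathcal L\psi}\psi\Big).$$

The new drift is $-(1-\kappa+\omega)\tanh y$. For small $c>0$, the new generator maps $\cosh(cy)$ to at most $C-c'\cosh(cy)$. So there is $R$, independent of $\varepsilon$, such that the event $\{|Y_{s_0}|\le R,\ |Y_{s_1}|\le R\}$ has new probability at least $1/2$. Its original probability is at least

$$\tfrac12\psi(R)\,e^{-(2-\kappa)s_1/2}=\tfrac12\psi(R)\,\varepsilon^{2-\kappa}.$$

Multiplying the two bounds proves the claim. ∎
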